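# How Many Linear Measurements Do Co-clustering and Tensor Clustering Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustering each mode of an order-$m$ tensor separately approximates the best block clustering within a factor $m$ in squared error. This has been read as a limit on the information carried by the interaction of the modes. We ask how much information it takes to do better, counted in linear measurements of an $n\times\cdots\times n$ tensor. Every factor above $m$ is attainable with $O(n\log n)$ measurements. We prove that every factor below $m$ requires $\Omega(n^{3/2})$ in the worst case, even with unlimited computation. For matrices this is tight up to logarithms: $\tilde O(n^{3/2})$ measurements determine the costs of all co-clusterings within $1+\varepsilon$. For even $m$ and small fixed $\varepsilon$, finding a $(1+\varepsilon)$-optimal clustering takes $\tilde\Theta(n^{(m+1)/2})$ measurements. A fixed factor $\rho>1$, independent of $m$, takes $n^{\Theta(\sqrt m)}$. Finally, estimating the cost of one clustering with $k$ clusters per mode takes $\Theta(k^{d/2})$ measurements, where $d$ is the degree of the polynomial needed for approximate inclusion–exclusion at the required accuracy.

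## 1 Introduction

Co-clustering partitions the rows and columns of a matrix so that the resulting blocks are nearly constant. Tensor clustering does the same for the $m$ modes of a tensor. Although the objective couples the modes, much can be achieved by ignoring the coupling. For squared error, separate optimal clusterings of rows and columns lose at most a factor 2 [1, 18]. Jegelka, Sra and Banerjee [9] extended this to tensors with their algorithm CoTeC. It loses a factor $m$, or about $m/t$ when $t$ modes are clustered together. They interpret the guarantee as bounding the information gained by looking at several modes at once.

We take this interpretation literally. Suppose that an algorithm sees only some linear measurements of the tensor, chosen in advance. This is the usual way to summarize data that arrive as additive updates or are spread over several machines. *How many measurements are needed to beat the factor $m$?*

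With $k$ clusters per mode, existing techniques give the following.

- *Mode-wise clustering* uses only distances between slices. By the Johnson–Lindenstrauss lemma, it achieves $m+\varepsilon$ from $O(n\log n)$ measurements.
- *Subspace embeddings* [19], with a union bound over clusterings, achieve $1+\varepsilon$ from $O(k^m+n\log k)$ measurements. Used on $t$ modes at a time, they achieve $\lceil m/t\rceil+\varepsilon$ from $\tilde O(n+k^t)$.
- *Sketches for low-rank problems* use at least $nk$ numbers to preserve projection costs [3], and at least $k^m$ to recover a core tensor [4, 8]. Even estimating the optimal rank-$k$ error of a matrix to high accuracy needs $\Omega(k^2)$ measurements [11].

When $k$ is proportional to $n$, none of these beats the factor 2 for matrices with $o(n^2)$ measurements. For a fixed factor, their exponent grows linearly in $m$. We know of no earlier lower bound that separates joint from mode-wise clustering in this model.

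### 1.1 Contributions

Our main result is that CoTeC's factor $m$ is an exact threshold. On crossing it, the worst-case number of measurements jumps from $\tilde O(n)$ to $\tilde\Theta(n^{3/2})$. The larger number already gives a factor of about $m/4$, and $1+\varepsilon$ for matrices.

We also determine the exponent for near-optimal clustering of tensors of even order, and show that the exponent for a fixed factor grows as $\sqrt m$. For estimating the cost of a single clustering, we determine the trade-off up to constants at every factor below $m$, apart from finitely many breakpoints.

Several ingredients come from earlier work. The polynomials of Section 2.3, and the use of their linear programming duals, are due to Linial and Nisan [14]. Comparing two Gaussian laws is a standard route to sketching lower bounds [12]. Our hard instances borrow from the hidden matching problem [5] and from the cube gadgets used with unique games [10]. The main new tool is an estimator that is accurate for all co-clusterings at once, although its width is only about the square root of the logarithm of their number.

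## 2 Background

Throughout, the order $m\ge2$ and the factor $\rho>1$ are fixed, and implicit constants may depend on them. A tilde hides powers of $\log n$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_1$ for the nuclear norm.

### 2.1 Tensor clustering

Let $A\in\mathbb R^{n\times\cdots\times n}$ have order $m$. A *clustering* $\mathcal C$ partitions the indices of each mode into at most $k$ clusters. Let $P_j$ be the orthogonal projection that averages over the clusters of mode $j$. For $S\subseteq[m]$ put
$$P_S=\prod_{j\in S}P_j,\qquad J_S=\|(I-P_S)A\|^2 .$$
The *cost* of $\mathcal C$ is $J(\mathcal C)=J_{[m]}$, and $J_{\rm OPT}$ is its minimum.

The projections $\Pi_T=\prod_{j\in T}(I-P_j)\prod_{j\notin T}P_j$ are mutually orthogonal and sum to $I$. With $w_T=\|\Pi_TA\|^2$,
$$J_S=\sum_{T\cap S\ne\emptyset}w_T\le J. \tag{2.1}$$

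If $P$ averages over the classes of a partition, we call $L=I-P$ a *residual projection*. It satisfies
$$L=\sum_e \ell_e\, b_eb_e^\top . \tag{2.2}$$
Here $e$ runs over the pairs of indices lying in a common class, $\ell_e$ is the reciprocal of the size of that class, and $b_e$ is the difference of the two coordinate vectors. In particular, $J_S$ is a nonnegative combination of squared distances between the $n^{|S|}$ subtensors indexed by the modes in $S$.

### 2.2 Measurements

An algorithm with $s$ measurements draws a random linear map from tensors to $\mathbb R^s$, independently of $A$. It then applies an arbitrary measurable decoder to the map and the image of $A$. It must succeed with probability at least $2/3$ on every input. We study two quantities.

- $\mathrm{Find}_\rho(n,k)$ is the least $s$ with which an algorithm can output a clustering satisfying $J(\mathcal C)\le\rho J_{\rm OPT}$. The block means need not be output.
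- $\mathrm{Eval}_\rho(n,k)$ is the least $s$ with which an algorithm can output a number in $[J(\mathcal C),\rho J(\mathcal C)]$. Here $\mathcal C$ is part of the input but is shown only to the decoder.

### 2.3 Approximate inclusion–exclusion

Let $\Lambda_d$ be the least $\Lambda$ for which some polynomial $p$ of degree at most $d$ satisfies
$$p(0)=0,\qquad 1\le p(i)\le\Lambda\quad(i=1,\dots,m).$$
Then
$$\Lambda_1=m,\qquad \Lambda_2=\frac{\lfloor (m+1)^2/4\rfloor}{m},\qquad \Lambda_d=1\quad(d\ge m).$$
For the middle value, note that $p(i)/i$ is affine. The constraints at $1$ and $m$ therefore force $p(i)\ge i(m+1-i)/m$, and this polynomial is feasible.

**Lemma 2.1** (after [14]). *There are coefficients $c_1,\dots,c_d$, depending only on $m$ and $d$, such that*
$$J\le\sum_{1\le|S|\le d}c_{|S|}J_S\le\Lambda_dJ .$$
*This holds for arbitrary orthogonal projections $P_j$.*

*Proof.* We may assume $d\le m$. A set of size $i$ meets $\binom mr-\binom{m-i}r$ sets of size $r$. For $r=1,\dots,d$, these expressions form a basis of the polynomials in $i$ of degree at most $d$ that vanish at $0$. Expand the optimal $p$ in this basis. By (2.1), the resulting sum equals $\sum_Tp(|T|)w_T$. ∎

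The case $d=1$ reads $J\le\sum_jJ_{\{j\}}\le mJ$, which is the guarantee of CoTeC.

### 2.4 Gaussian tools

Let $G$ have $q$ columns and independent $\mathcal N(0,1/q)$ entries. We use the following standard facts, in which $c,C>0$ are absolute constants.

- **(G1)** For a fixed matrix $X$ and $0<\eta\le1$, we have $\|XG\|^2=(1\pm\eta)\|X\|^2$ except with probability $2e^{-c\eta^2q}$ [20]. Also $\mathbb E\|XG\|_{\rm op}\le\|X\|_{\rm op}+\|X\|/\sqrt q$ [7].
- **(G2)** Let $\mathcal T$ be the absolutely convex hull of at most $N^2$ unit vectors. Except with probability $2/N$, every $y\in\mathcal T$ satisfies $\big|\|G^\top y\|-\|y\|\big|\le C\sqrt{(\log N)/q}$. This is a case of the matrix deviation inequality [13].
- **(G3)** A vector of independent $\mathcal N(0,1/q)$ variables lies within distance $R$ of any fixed set of probability at least $1/2$, except with probability $e^{-qR^2/2}$. This follows from Gaussian isoperimetry [20].

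## 3 Algorithm and Analysis

For a matrix $A$, let $L$ and $K$ be the residual projections of the row and column partitions. Then
$$J=\|LA\|^2+\|AK\|^2-\langle LA,AK\rangle . \tag{3.1}$$
The first two terms are the mode-wise costs. The third is the interaction that CoTeC ignores. We estimate it as follows.

> 1. Measure $AG_0$, $H_0^\top A$, $AG$ and $H^\top A$, where $G_0,H_0,G,H$ are Gaussian with $\tilde O(\sqrt n)$ columns.
> 2. Given $L$ and $K$, use the first two products to construct surrogates $L^*$ and $K^*$.
> 3. Estimate $\langle LA,AK\rangle$ by $\big\langle H^\top L^*(AG),\,(H^\top A)K^*G\big\rangle$.

There are too many partitions for a direct union bound at this width, and Step 2 deals with this. It splits $LA$ into a part of low effective rank and a part of small operator norm. The first part is replaced by an equivalent one from a short list. The second part is concentrated well enough for a union bound over all partitions.

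### 3.1 Results

All upper bounds hold for every $k\le n$. All lower bounds hold for $n\ge2k$ as $k\to\infty$.

**Theorem 3.1 (Threshold).**

1. *If $\rho>m$, then $\mathrm{Find}_\rho=O(n\log n)$.*
2. *If $\rho<m$, then $\mathrm{Find}_\rho=\Omega(k^{3/2})$.*
3. *If $\rho>\lfloor(m+1)^2/4\rfloor/m$, then $\mathrm{Find}_\rho=O(n^{3/2}\log^2n)$.*

**Theorem 3.2 (Smaller factors).**

1. *If $t\ge1$ and $\rho>\Lambda_{2t}$, then $\mathrm{Find}_\rho=O(n^{t+1/2}\log^2n)$. The same measurements give estimates in $[J(\mathcal C),\rho J(\mathcal C)]$ for all $\mathcal C$ simultaneously.*
2. *If $2\le d\le m$ and $\rho<\Lambda_{d-1}$, then $\mathrm{Find}_\rho=\Omega(k^{d/2})$.*
3. *If $\rho<1+1/(2^m-2)$, then $\mathrm{Find}_\rho=\Omega(k^{(m+1)/2})$.*

**Theorem 3.3 (One clustering).** *Let $2\le d\le m$. If $\rho>\Lambda_d$, then $\mathrm{Eval}_\rho=O(k^{d/2})$, with a decoder that uses polynomially many arithmetic operations. If $\rho<\Lambda_{d-1}$, then $\mathrm{Eval}_\rho=\Omega(k^{d/2})$.*

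Theorem 3.1(1) is the known baseline. One projects the $n$ slices of each mode to $O(\log n)$ dimensions, which preserves every $J_{\{j\}}$ within $1\pm\varepsilon$ by (2.2), and runs CoTeC. Theorem 3.1(3) is the case $t=1$ of Theorem 3.2(1). We now prove the remaining statements.

### 3.2 Analysis: Theorem 3.2, upper bound

**Proposition 3.4.** *Fix $\eta>0$. Let $\mathcal L$ and $\mathcal K$ be families of at most $e^\tau$ residual projections on $\mathbb R^N$, where $\tau\ge\log N$. From $O_\eta(N\sqrt{\tau\log N})$ measurements of an $N\times N$ matrix $A$, one can estimate (3.1) within $1\pm O(\eta)$ for all $L\in\mathcal L$ and $K\in\mathcal K$ simultaneously. The failure probability is $O(1/N)$.*

*Proof.* We may assume that $\eta$ is small. In this proof, $O(\cdot)$ without a subscript hides absolute constants. Let $G_0,H_0,G,H$ be independent $N\times q$ matrices as in Section 2.4, and set
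$$q=\big\lceil C_2\sqrt{\tau\log N}\big\rceil,\qquad \lambda=\frac{C_1\log N}{q},\qquad \delta=C\sqrt{\frac{\log N}q},\qquad R=\sqrt{\frac{8\tau}q}.$$
Here $C$ is the constant in (G2). We take $C_1$ large in terms of $\eta$, and then $C_2$ large in terms of $\eta$ and $C_1$. In particular,
$$1/q\le\lambda\le1,\qquad\delta\le\eta^2\sqrt\lambda,\qquad R\sqrt\lambda\le\eta. \tag{3.2}$$

*Step 1: bounds valid for every partition.* Let $v_e=A^\top b_e$ be the row differences of $A$. By (2.2), $A^\top Lu=\sum_e\ell_e\langle b_e,u\rangle v_e$. Cauchy–Schwarz gives
$$\sum_e\ell_e|\langle b_e,u\rangle|\,\|v_e\|\le\|u\|\,\|LA\| .$$
Apply (G2) to the normalized nonzero $v_e$. Except with probability $O(1/N)$, the following hold for both $\Gamma\in\{G_0,G\}$, all residual projections $L,L'$, and all vectors $u,u'$:
$$\|LA\Gamma\|=(1\pm\delta)\|LA\|, \tag{3.3}$$
$$\big|\|\Gamma^\top y\|-\|y\|\big|\le\delta\big(\|u\|\|LA\|+\|u'\|\|L'A\|\big)\quad\text{for }y=A^\top(Lu+L'u'). \tag{3.4}$$
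The same holds for columns, with $H_0$ and $H$. We assume these bounds from now on.

By (3.3), we can estimate the first two terms of (3.1), each of which is at most $J$. We can also recognize when one of them is zero, in which case the third term is zero too. It remains to estimate $\langle LA,AK\rangle$ within $O(\eta)J$ when $LA$ and $AK$ are both nonzero.

*Step 2: the surrogates.* Put $B=LAG_0$, $a=\|B\|^2$ and $M=B^\top B/a$. Define
$$L^\sharp=B(B^\top B+\lambda aI)^{-1}B^\top,\qquad L^\flat=L-L^\sharp .$$
The singular value decomposition of $B$ shows that
$$0\preceq L^\sharp\preceq L,\qquad \operatorname{tr}L^\sharp\le1/\lambda,\qquad \|L^\flat AG_0\|_{\rm op}\le\tfrac12\sqrt{\lambda a}.$$
Applying (3.4) first to $G_0$ and then to $G$ gives
$$\|L^\flat A\|_{\rm op},\ \|L^\flat AG\|_{\rm op}=O(\sqrt\lambda)\,\|LA\|. \tag{3.5}$$

By (2.2), $M$ is a convex combination of the matrices $z_ez_e^\top$, where $z_e$ is the unit vector along $G_0^\top v_e$. Let $r=\lceil1/(\eta^2\lambda)\rceil$. The average of $r$ independent samples from this combination has expected squared distance at most $1/r$ from $M$; this is Maurey's argument [16]. Hence some list $e_1,\dots,e_r$ satisfies
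$$\Big\|M-\frac1r\sum_{i}z_{e_i}z_{e_i}^\top\Big\|\le\eta\sqrt\lambda .$$
The *signature* of $L$ consists of the first such list and the integer $\lfloor\log_{1+\eta}a\rfloor$. By (2.2), $a$ is within a factor $N$ of one of the numbers $\|G_0^\top v_e\|^2$. There are therefore $O_\eta(N^{2r+3})$ signatures.

Let $L'$ be the first member of $\mathcal L$ with the same signature as $L$, and put
$$L^\circ=(L')^\sharp,\qquad L^*=L^\circ+L^\flat .$$
The decoder can compute these from $AG_0$. Define $K^\circ,K^\flat,K^*$ in the same way from $H_0^\top A$.

*Step 3: the surrogates preserve the interaction.* We claim that
$$\|A^\top(L^*-L)A\|_1=\|A^\top(L^\circ-L^\sharp)A\|_1=O(\eta)\|LA\|^2. \tag{3.6}$$
Scale so that $\|LA\|=1$, and let $a',M'$ belong to $L'$. Then $a$, $a'$ and $\|L'A\|$ are all $1\pm O(\eta)$. The difference $\Delta=M-M'$ has norm at most $2\eta\sqrt\lambda$.

We first prove the claim with $AG_0$ in place of $A$. With $\varphi(x)=x^2/(x+\lambda)$, we have $G_0^\top A^\top L^\sharp AG_0=a\varphi(M)$. Put $\Psi=M(M+\lambda I)^{-1}$, and define $\Psi'$ likewise. Since $\varphi(x)=x-\lambda+\lambda^2/(x+\lambda)$, the resolvent identity gives
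$$\varphi(M)-\varphi(M')=\Delta-(I-\Psi)\Delta(I-\Psi')=\Psi\Delta+(I-\Psi)\Delta\Psi'.$$
Both $\|\Psi\|$ and $\|\Psi'\|$ are at most $\lambda^{-1/2}$, so the right side has nuclear norm at most $4\eta$. As $\|\varphi(M')\|_1\le1$,
$$\|a\varphi(M)-a'\varphi(M')\|_1=O(\eta). \tag{3.7}$$

To remove $G_0$, let
$$V=\begin{pmatrix}(L^\sharp)^{1/2}A\\ (L^\circ)^{1/2}A\end{pmatrix},\qquad \tilde V=VG_0,\qquad D=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.$$
Both $V$ and $\tilde V$ have norm $O(1)$. For any orthonormal basis $(f_i)$ of $\mathbb R^{2N}$, (3.4) yields
$$\sum_i\big(\|V^\top f_i\|-\|\tilde V^\top f_i\|\big)^2=O(\delta^2)(\operatorname{tr}L^\sharp+\operatorname{tr}L^\circ)=O(\eta^4).$$
Choose an eigenbasis of $VV^\top-\tilde V\tilde V^\top$. Cauchy–Schwarz then gives $\|VV^\top-\tilde V\tilde V^\top\|_1=O(\eta^2)$.

The Powers–Størmer inequality [17] states that $\|X^{1/2}-Y^{1/2}\|^2\le\|X-Y\|_1$ for positive semidefinite $X,Y$. Thus $Q=(VV^\top)^{1/2}$ and $\tilde Q=(\tilde V\tilde V^\top)^{1/2}$ satisfy $\|Q-\tilde Q\|=O(\eta)$. The symmetric matrices $V^\top DV$ and $QDQ$ have the same nonzero eigenvalues, and likewise with tildes. Hence
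$$\|V^\top DV\|_1\le\|\tilde V^\top D\tilde V\|_1+\|Q-\tilde Q\|\big(\|Q\|+\|\tilde Q\|\big)=O(\eta)$$
by (3.7). This proves (3.6).

Now
$$\langle L^*A,AK^*\rangle-\langle LA,AK\rangle=\operatorname{tr}\big(A^\top(L^*-L)AK^*\big)+\operatorname{tr}\big(LA(K^*-K)A^\top\big).$$
Since $\|K^*\|_{\rm op}\le2$, this is $O(\eta)J$ by (3.6) and its column version.

*Step 4: estimating the surrogate interaction.* Condition on $G_0$ and $H_0$. Put
$$X^\circ=\frac{L^\circ A}{\|LA\|},\quad X^\flat=\frac{L^\flat A}{\|LA\|},\quad Y^\circ=\frac{AK^\circ}{\|AK\|},\quad Y^\flat=\frac{AK^\flat}{\|AK\|}.$$
These matrices have norm $O(1)$. Write $\hat X=H^\top XG$. It suffices to show that
$$\langle\hat X,\hat Y\rangle=\langle X,Y\rangle+O(\eta)\qquad\text{for }X\in\{X^\circ,X^\flat\},\ Y\in\{Y^\circ,Y^\flat\}. \tag{3.8}$$

Up to scaling, $X^\circ$ and $Y^\circ$ depend only on the signatures. Apply (G1) on both sides to their normalized versions and to the sum and difference of those. This gives (3.8) for $(X^\circ,Y^\circ)$, together with $\|\hat X^\circ\|,\|\hat Y^\circ\|=O(1)$. The total failure probability is $O_\eta(N^{4r+6})e^{-c\eta^2q}$. This is at most $1/N$, because $r\log N\le q/(\eta^2C_1)+\log N$.

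For the other three pairs, fix $L$ and $K$. Given matrices $G',H'$, write $\check X=H'^\top XG'$. Call $(G',H')$ *good* if, for all the above choices of $X$ and $Y$:

- $|\langle\check X,\check Y\rangle-\langle X,Y\rangle|\le\eta$;
- $H'^\top X$, $YG'$, $\check X$ and $\check Y$ have norm $O(1)$;
- $H'^\top X^\flat$, $Y^\flat G'$, $\check X^\flat$ and $\check Y^\flat$ have operator norm $O(\sqrt\lambda)$.

With suitable constants, a Gaussian pair is good with probability at least $1/2$. This follows from (G1), Markov's inequality, the first bound in (3.5), and $1/q\le\lambda$. By (G3), the actual pair $(G,H)$ is within distance $R$ of a good pair, except with probability $e^{-4\tau}$. A union bound makes this true for all $(L,K)$, except with probability $e^{-2\tau}\le N^{-2}$.

For such a nearby good pair,
$$\hat X-\check X=(H-H')^\top XG+H'^\top X(G-G').$$
By (3.3) and (3.5), $\|XG\|=O(1)$ and $\|X^\flat G\|_{\rm op}=O(\sqrt\lambda)$. Therefore
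$$\|\hat X-\check X\|_1=O(R),\qquad\|\hat X^\flat-\check X^\flat\|=O(R\sqrt\lambda)=O(\eta).$$
By transposition, the same bounds hold for $Y$. In particular, all four hatted matrices have norm $O(1)$. For either choice of $Y$,
$$\big|\langle\hat X^\flat,\hat Y\rangle-\langle\check X^\flat,\check Y\rangle\big|\le\|\hat X^\flat-\check X^\flat\|\,\|\hat Y\|+\|\check X^\flat\|_{\rm op}\|\hat Y-\check Y\|_1=O(\eta).$$
The pair $(X^\circ,Y^\flat)$ is symmetric. This proves (3.8). ∎

*Proof of Theorem 3.2(1).* Let $U\subseteq[m]$ have size at most $2t$, and split it into disjoint sets $S,T$ of size at most $t$. Regard $A$ as $n^{|U|}$ vectors indexed by the modes in $U$. A Johnson–Lindenstrauss map reduces these vectors to $O(\log n)$ coordinates. By (2.2), it preserves $J_U$ within $1\pm\eta$ for all clusterings, with probability $1-o(1)$.

Each coordinate is a matrix whose rows are indexed by the modes in $S$ and whose columns are indexed by those in $T$. Pad it with zeros to side $N=n^t$, treating new indices as singleton classes. Its contribution to $J_U$ is (3.1) with $L=I-P_S$ and $K=I-P_T$.

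Apply Proposition 3.4 with $\tau=mn\log n$ to each coordinate and each $U$. This uses $O(n^{t+1/2}\log^2n)$ measurements and fails with probability $o(1)$. (For bounded $n$, measure every entry.) We obtain every $J_U$ within $O(\eta)J$.

Lemma 2.1 then gives estimates between $(1-O(\eta))J$ and $(\Lambda_{2t}+O(\eta))J$. For small $\eta$, rescaling puts them in $[J,\rho J]$. A clustering with the least estimate has cost at most $\rho J_{\rm OPT}$. ∎

### 3.3 Analysis: Theorem 3.3, upper bound

*Reducing the side to $O(k)$.* This step is the usual Kronecker sketch for regression (cf. [4]). Let $n'$ be a large constant multiple of $k$. Let $\Phi_1,\dots,\Phi_m$ be independent $n'\times n$ matrices with $\mathcal N(0,1/n')$ entries, and put $\Phi=\bigotimes_j\Phi_j$. Write $P=P_{[m]}$ and $E=(I-P)A$. Let $P'_j$ project onto the range of $\Phi_jP_j$, and let $P'=\bigotimes_jP_j'$. Then
$$\|(I-P')\Phi A\|^2=\|\Phi E\|^2-\|P'\Phi E\|^2 .$$

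With probability close to one, $\|\Phi E\|^2=(1\pm\eta)J$ by (G1), and each $\Phi_j$ has least singular value at least $1/2$ on the range of $P_j$ [20]. The latter implies $\|P'\Phi E\|\le2^m\|P\Phi^\top\Phi E\|$. The Gaussian fourth moment formula gives
$$\mathbb E\big[\Phi_j^\top\Phi_jP_j\Phi_j^\top\Phi_j\big]=\Big(1+\frac1{n'}\Big)P_j+\frac{\operatorname{tr}P_j}{n'}I .$$
The tensor product of these matrices is at most $3^mk/n'$ on the range of each $\Pi_T$ with $T\ne\emptyset$. So $\mathbb E\|P\Phi^\top\Phi E\|^2\le3^m(k/n')J$.

Thus, with probability at least $0.9$, replacing $(A,P_j)$ by $(\Phi A,P_j')$ changes $J$ by a factor $1\pm2\eta$. We may now assume that $n=O(k)$ and that the $P_j$ are arbitrary orthogonal projections.

*Sets of size at most $2t$.* Put $t=\lfloor d/2\rfloor$. For $|S|,|T|\le t$, let $X=(I-P_S)A$ and $Y=(I-P_T)A$. Then
$$\langle X,Y\rangle=J_S+J_T-J_{S\cup T}. \tag{3.9}$$
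Let $g=g_1\otimes\cdots\otimes g_m$, with independent standard Gaussian factors. Contracting $A$ with $g_i$ in every mode $i\notin S$ gives at most $n^t$ measurements. From these the decoder computes $\langle X,g\rangle$. It obtains $\langle Y,g\rangle$ in the same way.

The product of these two numbers has mean $\langle X,Y\rangle$. Each Gaussian contraction multiplies the fourth moment of the norm by at most 3 (cf. [2]), so the second moment of the product is at most $3^mJ^2$. A constant number of repetitions therefore estimates all the quantities (3.9) within $\eta J$, with probability close to one. Taking first $S=T$ and then disjoint $S,T$ gives every $J_U$ with $|U|\le2t$.

*Sets of size $2t+1$.* Suppose that $d$ is odd. For disjoint $S,T$ of size $t$ and $j\notin S\cup T$,
$$\langle X,P_jY\rangle=J_{S\cup\{j\}}+J_{T\cup\{j\}}-J_{\{j\}}-J_{S\cup T\cup\{j\}} .$$
Only the last term is not yet estimated. Contract $X$ and $Y$ with $g_i$ for all $i\ne j$, obtaining $x,y\in\mathbb R^n$. Then $\mathbb E\,x^\top P_jy=\langle X,P_jY\rangle$.

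We compress mode $j$ to $q=\lceil\sqrt n\,\rceil$ dimensions; a similar square-root saving appears in [6]. Take independent $n\times q$ matrices $G,H$ as in Section 2.4. The vectors $G^\top x$ and $H^\top y$ are computable from $O(n^tq)$ measurements. Conditionally on $x$ and $y$, the quantity $x^\top GG^\top P_jHH^\top y$ has mean $x^\top P_jy$. Its second moment is $\operatorname{tr}(P_j\Sigma_xP_j\Sigma_y)$, where
$$\Sigma_x=(1+1/q)\,xx^\top+\|x\|^2I/q,\qquad\|\Sigma_x\|\le3\|x\|^2 .$$
The unconditional second moment is therefore at most $9\cdot3^mJ^2$, and again a constant number of repetitions suffices.

In both cases we have used $O(k^{d/2})$ measurements. Lemma 2.1, with $\eta$ small, completes the proof. ∎

### 3.4 Analysis: a model for the lower bounds

All our lower bounds use one family of random tensors. Fix an integer $b\ge1$, a finite set of *types*, and $\gamma>0$.

In each mode take $h$ *groups* of indices. Each group is a copy of $\mathbb F_2^b$ and has a type. Put $n_0=2^bh$. A *cell* is a product of one group from each mode. It is a copy of $(\mathbb F_2^b)^m$ and has a tuple of types $\theta$. A *weight system* $\mu$ assigns to each $\theta$ a nonnegative function $\mu_\theta$ on $(\mathbb F_2^b)^m$. Only $h$ will grow.

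Let $F$ be the tensor that equals
$$\sum_\alpha\sqrt{\mu_\theta(\alpha)}\,\xi_\alpha\chi_\alpha,\qquad\chi_\alpha(x)=(-1)^{\alpha\cdot x},$$
on each cell, with fresh standard normal variables $\xi_\alpha$ for every cell. Let $B$ be constant on cells, with independent standard normal values. Let $W$ have independent standard normal entries. Form
$$Y=\beta B+F+\sqrt\gamma\,W,$$
and permute the indices of each mode independently and uniformly at random. Denote these permutations by $\pi$.

Let $Z_j=I-\mathbf 1\mathbf 1^\top/n_0$ act on mode $j$, and put $Z=\prod_jZ_j$. The input $A$ is $ZY$, padded with zeros to side $n$.

Call a clustering *fine* if no cluster meets two groups. Restrict a fine clustering to the unpadded indices. For $\alpha\in\mathbb F_2^b$, let
$$u_{j,i}(\alpha)=2^{-b}\|(I-P_j)\chi_\alpha\|^2\in[0,1],$$
where $\chi_\alpha$ is placed on group $i$ of mode $j$. Define
$$c(\mathcal C)=\frac1{h^m}\sum_{\text{cells }(i_1,\dots,i_m)}\ \sum_\alpha\mu_\theta(\alpha)\Big(1-\prod_j\big(1-u_{j,i_j}(\alpha_j)\big)\Big).$$

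**Lemma 3.5 (Costs).** *If $\beta=\beta(h)$ is large enough, the following hold with probability $1-o(1)$, uniformly over assignments of types.*

1. *Every clustering that is not fine has $J(\mathcal C)\ge hn_0^m$.*
2. *Every fine clustering has $J(\mathcal C)/n_0^m\ge c(\mathcal C)-o(1)$.*
3. *Every fine clustering in which the padding forms its own cluster has $J(\mathcal C)/n_0^m\le c(\mathcal C)+\gamma+o(1)$.*

*Proof.* Slices of $ZB$ from different groups are almost surely distinct. Putting two slices in one cluster costs at least half their squared distance. Taking $\beta$ large proves (1).

Deleting the padding cannot increase the cost, and it leaves the cost unchanged in case (3). So we may ignore the padding. For a fine clustering, $I-P_{[m]}$ annihilates $ZB$. The tensor $F'=F+\sqrt\gamma W$ has covariance of operator norm $O(1)$, and $I-Z$ has rank $O(h^{m-1})$. Hence $\|F'-ZF'\|^2=o(h^m)$ with probability $1-o(1)$.

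Since each $\chi_\alpha$ is a product over the modes,
$$c(\mathcal C)\le n_0^{-m}\,\mathbb E\|(I-P_{[m]})F'\|^2\le c(\mathcal C)+\gamma .$$
The norm here is an $O(1)$-Lipschitz function of the underlying Gaussians. By Gaussian concentration, it deviates from its root mean square by $\varepsilon h^{m/2}$ with probability $e^{-\Omega(\varepsilon^2h^m)}$. There are only $e^{O(h)}$ fine clusterings, and $m\ge2$, so a union bound applies. ∎

Two weight systems *agree below order $d$* if, for every $\theta$, the functions $\mu_\theta$ and $\mu'_\theta$ have the same marginals on every set of $d-1$ modes.

**Lemma 3.6 (Information).** *Suppose that $\mu$ and $\mu'$ agree below order $d$. Fix $\beta$, the types, and $s$ linear measurements. Averaged over $\pi$, the Kullback–Leibler divergence between the two laws of the measurements given $\pi$ is $O(s^2/h^d)$. The constant does not depend on $\beta$ or on the assignment of types.*

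*Proof.* The measurements are equivalent to inner products of $Y$ with at most $s$ orthonormal tensors $x_a$ in the range of $Z$. These tensors do not depend on $\pi$. Given $\pi$, the inner products are centered Gaussian, with covariance $\Sigma\succeq\gamma I$ under $\mu$ and $\Sigma'\succeq\gamma I$ under $\mu'$. The divergences in the two directions sum to
$$\tfrac12\operatorname{tr}\big(\Sigma'^{-1}(\Sigma-\Sigma')\Sigma^{-1}(\Sigma-\Sigma')\big)\le\frac1{2\gamma^2}\sum_{a,a'}\langle x_a,\Delta x_{a'}\rangle^2,$$
where $\Delta$ is the difference of the two covariances of $Y$. It suffices to show that $\mathbb E_\pi\langle x,\Delta y\rangle^2=O(h^{-d})$ for unit tensors $x,y$ in the range of $Z$.

The matrix $\Delta$ vanishes between different cells. Within a cell, its entry at displacement $z$ is $\sum_\alpha(\mu_\theta-\mu'_\theta)(\alpha)\chi_\alpha(z)$. By the hypothesis, this is zero unless at least $d$ of $z_1,\dots,z_m$ are nonzero.

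So $\Delta$ is a combination, with bounded coefficients, of $O(1)$ products $D_1\otimes\cdots\otimes D_m$. Here $D_j$ shifts by $z_j$ in the groups of type $\theta_j$ and is zero elsewhere. Each $D_j$ is a randomly conjugated $0$–$1$ matrix with at most one $1$ in each row and column. In each product, at least $d$ factors have zero diagonal.

For a factor with zero diagonal, we claim that every matrix $E$ satisfies
$$\mathbb E\langle Z_jD_jZ_j,E\rangle^2=O(1/h)\,\|E\|^2. \tag{3.10}$$
We may replace $E$ by $Z_jEZ_j$, whose entries sum to zero. Then $\langle D_j,E\rangle$ is a sum of at most $n_0$ terms $E_{\pi(a)\pi(a')}$ with $a\ne a'$. Expand its square. There are $O(n_0)$ pairs of terms sharing an index, and each has expectation $O(\|E\|^2/n_0^2)$ by Cauchy–Schwarz. Each of the at most $n_0^2$ other pairs has expectation $O(n_0^{-4})$ times
$$\sum_{a,a',e,e'\text{ distinct}}E_{aa'}E_{ee'}=(\operatorname{tr}E)^2+O(n_0\|E\|^2)=O(n_0\|E\|^2).$$
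Here we used that the off-diagonal entries sum to $-\operatorname{tr}E$, and that each ordered pair overlaps at most $4n_0$ ordered pairs. This proves (3.10).

Now fix one product and a set $U$ of $d$ modes whose factors have zero diagonal. Condition on the other permutations and absorb the other factors into $y$, which does not increase its norm. Unfold $x$ and $y$ into matrices with rows indexed by the modes in $U$. The inner product becomes
$$\Big\langle\bigotimes_{j\in U}Z_jD_jZ_j,\ xy^\top\Big\rangle,\qquad\|xy^\top\|\le1 .$$
The factors are independent random vectors whose second-moment operators have norm $O(1/h)$, by (3.10). The second-moment operator of their tensor product therefore has norm $O(h^{-d})$. ∎

By the chain rule, Lemma 3.6 also bounds the divergence between the joint laws of the algorithm's random choices, the types, $\pi$ and the measurements. We use it in this form, with the same $\beta$ under both laws.

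### 3.5 Analysis: Theorems 3.1(2) and 3.2(3)

**Proposition 3.7.** *Let $2\le d\le m$, and let $\nu$ be a distribution on $\mathbb Z_b^m$ under which any $d-1$ coordinates are independent and uniform. If*
$$\rho\cdot\Pr_{\ell\sim\nu}[\ell_j=0\text{ for some }j]<1-(1-1/b)^m,$$
*then $\mathrm{Find}_\rho=\Omega(k^{(d+1)/2})$.*

*Proof.* Take $h=\lfloor(k-1)/2^{b-1}\rfloor$. Then $n_0<n$ and $k/n_0=1/2+o(1)$. Give group $i$ of mode $j$ an independent uniform type $\theta_{j,i}\in\mathbb Z_b$. Index the standard basis $e_\ell$ of $\mathbb F_2^b$ by $\mathbb Z_b$.

Let $\mu_\theta$ be the law of $(e_{\ell_1+\theta_1},\dots,e_{\ell_m+\theta_m})$ for $\ell\sim\nu$. Define $\mu'$ in the same way with $\ell$ uniform on $\mathbb Z_b^m$. The two systems agree below order $d$, and $\mu'$ does not depend on the types.

For a fine clustering put
$$v_{j,\ell}=\frac1h\sum_iu_{j,i}(e_{\ell+\theta_{j,i}}).$$
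Under $\mu$, the average over cells factorizes:
$$c(\mathcal C)=\mathbb E_{\ell\sim\nu}\Big[1-\prod_j(1-v_{j,\ell_j})\Big].$$

Pair $x$ with $x+e_{\theta_{j,i}}$ in every group, and put the padding in its own cluster. This uses at most $k$ clusters per mode. It has $v_{j,0}=1$ and $v_{j,\ell}=0$ for $\ell\neq0$. Its value of $c$ is therefore $\Pr_\nu[\ell_j=0\text{ for some }j]$.

On the other hand, if every $v_{j,\ell}\ge1/b-\eta$, then $c(\mathcal C)\ge1-(1-1/b+\eta)^m$. Choose $\eta$ and $\gamma$ small. By Lemma 3.5, a correct algorithm makes the event
$$\mathcal E=\{\text{the output is fine and some }v_{j,\ell}<1/b-\eta\}$$
occur with probability at least $2/3-o(1)$ under $\mu$.

We next bound the probability of $\mathcal E$ under $\mu'$. The quantity $2^b\sum_\ell u_{j,i}(e_\ell)$ is the $k$-means cost of the induced partition of the cube $\{\pm1\}^b$. Distinct vertices have squared distance at least 4. By (2.2), a cluster of size $a$ thus costs at least $2(a-1)$. Every fine clustering with at most $k$ clusters per mode consequently satisfies
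$$\frac1h\sum_i\sum_\ell u_{j,i}(e_\ell)\ge\frac{2(n_0-k)}{n_0}=1-o(1).$$

Under $\mu'$, the types are independent of $\pi$ and the output. Conditionally on these, each $v_{j,\ell}$ is an average of $h$ independent variables in $[0,1]$, and its mean is at least $1/b-o(1)$. By Hoeffding's inequality, $\mathcal E$ has probability $e^{-\Omega(h)}$.

An event with these two probabilities forces the divergence to be $\Omega(h)$. Lemma 3.6 gives $s^2/h^d=\Omega(h)$, as required. ∎

*Proof of Theorem 3.1(2).* Take $d=2$ and let $\nu$ be uniform on the constant vectors. The condition becomes $\rho<b\,(1-(1-1/b)^m)$. The right side tends to $m$ as $b\to\infty$. ∎

*Proof of Theorem 3.2(3).* Take $d=m$ and $b=2$. Let $\nu$ be uniform on the vectors with the same parity as $(1,\dots,1)$. The condition becomes
$$\rho<\frac{1-2^{-m}}{1-2^{1-m}}=1+\frac1{2^m-2}.\qquad∎$$

### 3.6 Analysis: Theorem 3.2(2) and the lower bound in Theorem 3.3

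Let $\rho<\Lambda_{d-1}$. The vectors $(p(1),\dots,p(m))$ with $\deg p<d$ and $p(0)=0$ form a subspace that misses the box $[1,\rho]^m$. By separation, some $y\in\mathbb R^m$ is orthogonal to the subspace and has positive inner product with every point of the box. With $W_1=\sum_iy_i^+$ and $W_0=\sum_iy_i^-$, this gives $W_1>\rho W_0$.

Take $b=1$, so that groups are pairs, and identify $\alpha\in\mathbb F_2^m$ with its support $T$. For $T\ne\emptyset$ define
$$\mu^1(T)=y^+_{|T|}\Big/\binom m{|T|},\qquad\mu^0(T)=y^-_{|T|}\Big/\binom m{|T|}.$$
Set $\mu^1(\emptyset)=W_0$ and $\mu^0(\emptyset)=W_1$, so that the total masses agree. For $1\le|V|<d$,
$$\sum_{T\supseteq V}(\mu^1-\mu^0)(T)=\sum_iy_i\binom i{|V|}\Big/\binom m{|V|}=0 .$$
Hence $\mu^0$ and $\mu^1$ agree below order $d$.

*Proof of the lower bound in Theorem 3.3.* Use one type and $h=k-1$. Let $\mathcal C$ consist of the pairs and the padding; it is determined by $\pi$. Then $c(\mathcal C)=W_0$ under $\mu^0$, and $c(\mathcal C)=W_1$ under $\mu^1$. For small $\gamma$, Lemma 3.5 shows that a $\rho$-estimate identifies the weight system with probability at least $2/3-o(1)$. By Pinsker's inequality and Lemma 3.6, $s^2/h^d=\Omega(1)$. ∎

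*Proof of Theorem 3.2(2).* We hide one cheap region among several expensive ones. Put
$$\kappa=1-\rho W_0/W_1>0,\qquad r=\lceil8/\kappa\rceil,\qquad h'=\lfloor(k-1)/(2r-1)\rfloor .$$
Use $r$ types, with $h'$ pairs of each type in every mode. Then $n_0=2rh'<n$.

The system $\mu'$ places $\mu^1$ on every cell whose types are all equal, and zero on the other cells. The system $\mu$ is the same, except that it places $\mu^0$ on the cells of type $(a^*,\dots,a^*)$. Here $a^*$ is uniform in $[r]$, and we include it in both joint laws.

Merge exactly the pairs of type $a^*$, and put the padding in its own cluster. This uses at most $k$ clusters per mode and has $c=r^{-m}W_0$ under $\mu$.

Any fine output merges at least $n_0-k\ge h'-2r$ pairs in each mode. Split pairs by a fixed rule until exactly $h'-2r$ remain merged; this cannot increase $c$. Let $x_{j,a}$ be the merged fraction of the pairs of type $a$ in mode $j$, and put $\bar x_a=\frac1m\sum_jx_{j,a}$. Then $\sum_a\bar x_a=1-2r/h'$.

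For $T\neq\emptyset$, we have $1-\prod_{j\in T}(1-x_{j,a})\ge|T|^{-1}\sum_{j\in T}x_{j,a}$. Since $\mu^1$ is symmetric in the modes,
$$c(\mathcal C)\ge r^{-m}W_1\sum_{a\ne a^*}\bar x_a=r^{-m}W_1\big(1-\bar x_{a^*}-o(1)\big).$$
For small $\gamma$, Lemma 3.5 now shows that a correct algorithm has a fine output with $\bar x_{a^*}\ge\kappa/2$, with probability at least $2/3-o(1)$ under $\mu$.

Under $\mu'$, the index $a^*$ is independent of $\pi$ and the output. The same event then has probability at most $2/(\kappa r)\le1/4$. Again $s^2/h^d=\Omega(1)$. ∎

### 3.7 Implications

Table 1 summarizes the bounds.

**Table 1.** Numbers of measurements. The rows for Find take $k=\lfloor n/2\rfloor$.

| Problem | Factor | Measurements | Proof |
|---|---|---|---|
| Find, any $m$ | $\rho>m$ | $O(n\log n)$ | Thm. 3.1(1) |
| Find, matrices | $1<\rho<2$ | $\tilde\Theta(n^{3/2})$ | Thm. 3.1(2, 3) |
| Find, any $m$ | $\Lambda_2<\rho<m$ | $\tilde\Theta(n^{3/2})$ | Thm. 3.1(2, 3) |
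| Find, even $m$ | $1<\rho<1+\frac1{2^m-2}$ | $\tilde\Theta(n^{(m+1)/2})$ | Thm. 3.2(1, 3) |
| Find, large $m$ | fixed $\rho>1$ | $n^{\Theta(\sqrt m)}$ | Section 3.7.2 |
| Eval, $2\le d\le m$ | $\Lambda_d<\rho<\Lambda_{d-1}$ | $\Theta(k^{d/2})$ | Thm. 3.3 |

#### 3.7.1 Intermediate factors

Let $2t<m$ and $k=\lfloor n/2\rfloor$. By Theorem 3.2, every factor above $\Lambda_{2t}$ is attainable with $\tilde O(n^{t+1/2})$ measurements. Every factor below $\Lambda_{2t}$ requires $\Omega(n^{t+1/2})$.

#### 3.7.2 Tensors of high order

The numbers $\Lambda_d$ satisfy
$$m/d^2-1\le\Lambda_d\le\coth^2(d/\sqrt m).$$
For the upper bound, rescale $1-T_d\big(\frac{m+1-2x}{m-1}\big)/T_d\big(\frac{m+1}{m-1}\big)$, where $T_d$ is the Chebyshev polynomial, as in [14]. The lower bound follows from the discrete Markov inequality in [15]: if $0\le p(i)\le\Lambda$ for $i=0,\dots,m$ and $|p'|\ge1$ somewhere in $[0,m]$, then $\deg p\ge\sqrt{m/(1+\Lambda)}$.

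For fixed $\rho>1$, the upper and lower exponents in Theorem 3.2(1, 2) are therefore both $\Theta(\sqrt m)$.

#### 3.7.3 Few clusters

Take medians of $O(n\log k)$ independent copies of the estimator in Theorem 3.3. The result is accurate for all of the at most $k^{mn}$ clusterings. For $k\ge2$, $2\le d\le m$ and $\rho>\Lambda_d$, this gives
$$\mathrm{Find}_\rho=O(k^{d/2}\,n\log k).$$
A fixed factor thus needs only $n\,k^{O(\sqrt m)}$ measurements, although the clustering has $k^m$ block means.

## 4 Conclusions

The guarantee of mode-wise clustering is the best possible among algorithms that take $o(n^{3/2})$ linear measurements. For matrices, $\tilde O(n^{3/2})$ measurements capture the interaction between rows and columns for every co-clustering. For tensors, the cost of evaluating a clustering is governed by the degree of approximate inclusion–exclusion.

These results concern squared error and nonadaptive real measurements. Our decoders for Find enumerate clusterings and are not efficient. For Find, the exponent remains open at factors between $1+1/(2^m-2)$ and $\Lambda_2$, and a gap of about $\sqrt n$ remains for near-optimal clustering when $m$ is odd. We have also not determined the joint dependence of Find on $n$ and $k$ when $k$ is much smaller than $n$.
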